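# Secret Key Requirements for Optimal State Masking over a MIMO Gaussian Broadcast Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** A transmitter sends private messages over a multiple-input multiple-output (MIMO) Gaussian broadcast channel (BC). It knows the additive Gaussian states noncausally and wants to hide them from the receivers. Dikshtein, Somekh-Baruch and Shamai proposed a rate-leakage region for two receivers. We show that this region is not achievable in general, and that it can understate the leakage by an arbitrarily large amount. Their formulas, convexified over all encoding orders, become exact when each receiver shares a private key with the transmitter. Our main result is a lower bound on the key rates.

We assume nonsingular input-constraint, state and noise covariances, and allow randomized encoding. At boundary points with distinct positive rate weights, we determine the required key rates exactly for up to three receivers. We do the same for any number of receivers with totally ordered noise covariances. With two receivers, at most one needs a key. Its minimum rate is the amount by which the larger single-user capacity, under the covariance left after state cancellation, exceeds the sum rate.

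## I. Introduction

We study a transmitter that serves several receivers in the presence of interference that it knows in advance and must keep private. In the example of [1], the interference is the signal that a base station sends to other sectors. The base station can hide it in two ways. It can cancel part of it, and it can let its own codewords act as noise. We ask when the codewords of one user really act as noise for another.

Coding with a noncausally known state goes back to Gel'fand and Pinsker [2]. Costa [3] showed that additive Gaussian interference costs no rate. His dirty paper scheme achieves the capacity region of the MIMO Gaussian BC, as Weingarten et al. [4] proved by channel enhancement. Liu and Viswanath [5] developed the enhancement argument into an extremal inequality. Steinberg and Shamai [6] treated the BC with states.

State masking was introduced by Merhav and Shamai [7], who solved the single-user Gaussian case. Koyluoglu et al. [8] combined masking at one receiver with amplification at another. Dikshtein and Shamai [9] stated an inner bound for masking over a general BC. It was used in [9] and [1] to obtain regions for the scalar and MIMO Gaussian BC.

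The leakage estimate in [9, eq. (7)] treats the channel from the state and one user's codeword to that user's output as memoryless. This step fails, because the other user's signal comes from a fixed codebook whose structure a strong receiver can exploit. We know of no published correction.

A secret key can enlarge a codebook until it looks like noise. This use of resolvability [10] is familiar from covert communication [11], [12], and independent keys on a BC were studied for message secrecy in [13]. In covert communication the output distribution is prescribed. Masking prescribes only a mutual information, so a lower bound on the key must also exclude codes whose outputs are far from Gaussian. It is known that capacity-achieving codes act as Gaussian noise at weaker receivers [14], [15], but here the difficulty lies with the stronger ones.

We show that, at the boundary points considered, every optimal code lets the relevant receivers recover Costa's auxiliary sequences. The optimality conditions also force the states left after cancellation to be linearly independent. Together with hypercontractivity, these facts make every output Gaussian given the state, and an entropy count then bounds the keys. The matching scheme uses the random binning method of Yassaee et al. [16]. We also borrow from stochastic localization [17], [18] the device of revealing a very noisy copy of the input.

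## II. Notations and Problem Formulation

Logarithms are natural, and $g(C)=\frac12\log|2\pi eC|$. For a set $A$ we write $\kappa(A)=\sum_{k\in A}\kappa_k$ and $U_A=(U_k)_{k\in A}$. Subscripts such as $>k$ denote tuples, except on covariance matrices, where they denote sums: $K_{\le k}=K_1+\dots+K_k$.

A *block* $T$ is a sequence of $n$ random vectors. Its second moment is $\frac1n\sum_i\mathbb E[T_iT_i^T]$, and $\|T\|^2$ is the trace of this matrix. We write $T\approx T'$ if $\|T-T'\|\to0$ as $n\to\infty$. Matrices act on blocks letter by letter. The symbol $\xi$ always denotes fresh standard Gaussian noise.

The channel has $m\ge2$ receivers:
$$Y_k=X+S_k+Z_k\in\mathbb R^t,\qquad k=1,\dots,m .$$
The state $S=(S_1,\dots,S_m)\sim\mathcal N(0,Q)$ and the noises $Z_k\sim\mathcal N(0,N_k)$ are independent and i.i.d. over time. The input letters $X(i)$ must satisfy $\frac1n\sum_iX(i)X(i)^T\preceq K$. **Throughout, $K$, $Q$ and all $N_k$ are positive definite.**

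A code of length $n$ consists of:

- uniform messages $M=(M_k)$ and uniform keys $W=(W_k)$, all independent of one another and of $S^n$;
- an encoder, possibly randomized, that maps $(M,W,S^n)$ to $X^n$;
- decoders that estimate $M_k$ from $(Y_k^n,W_k)$.

**Definition 1.** A triple $(R,E,\kappa)$ of nonnegative vectors is *achievable* if there is a sequence of codes with vanishing error probability, message rates tending to $R_k$, key rates at most $\kappa_k+o(1)$, and
$$\tfrac1nI(S^n;Y_k^n,W_k)\le E_k+o(1),\qquad k=1,\dots,m .$$

The set of achievable triples is closed by a diagonal argument and convex by time sharing.

**Definition 2.** The region $\mathcal R_\infty$ is the closure of the set of pairs $(R,E)$ that are achievable with some $\kappa$.

The setting of [1] has $m=2$, block-diagonal $Q$ and $\kappa=0$. Our lower bounds apply in particular to the deterministic encoders defined there.

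## III. Preliminaries

We use three known results. The first collects the conditional entropy power inequality [19], Costa's concavity theorem [20] and de Bruijn's identity [21].

**Lemma 1.** *Let $T\in\mathbb R^d$ have finite second moment and finite $h(T|\Upsilon)$. Put $T_\tau=T+\sqrt\tau\,\xi$ and $p(\tau)=(2\pi e)^{-1}\exp\{\frac2dh(T_\tau|\Upsilon)\}$. Then $p$ is concave and $p(\tau)\ge p(0)+\tau$. For $\tau>0$,*
$$\frac{d}{d\tau}h(T_\tau|\Upsilon)=\tfrac12\mathbb E|\sigma_\tau(\Upsilon)|^2,\qquad \sigma_\tau(\Upsilon)=\frac{\mathbb E[T|T_\tau,\Upsilon]-T_\tau}{\tau}.$$

Concavity survives conditioning because a geometric mean of positive concave functions is concave.

The second is Nelson's hypercontractive inequality [22], with both exponents equal to $1+\rho$, in its dual entropic form [23].

**Lemma 2.** *Let $\gamma$ be a nonsingular Gaussian law for $(T,T')$, with largest canonical correlation $\rho<1$. For every law $P$,*
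$$D(P_T\|\gamma_T)+D(P_{T'}\|\gamma_{T'})\le(1+\rho)D(P\|\gamma).$$

**Lemma 3** ([16]). *Take $n$ i.i.d. copies of $(\bar U_1,\dots,\bar U_m,\Upsilon)$, where the $\bar U_k$ have finite alphabets. Bin each $\bar U_k^n$ independently and uniformly at rate $r_k$. Suppose that $r(A)<H(\bar U_A|\Upsilon)$ for every nonempty $A$. Then the expected divergence of the law of the bin indices given $\Upsilon^n$ from the uniform law tends to zero.*

This holds for continuous $\Upsilon$ as well. By Jensen's inequality the expected divergence is at most $\mathbb E\log\big(1+\sum_{A\neq\emptyset}e^{nr(A)}P(\bar U_A^n|\Upsilon^n)\big)$, which vanishes by the Chernoff bound.

## IV. MIMO Gaussian Broadcast Channel with Keys

A *parameter* is a tuple $\theta=(B,K_1,\dots,K_m)$ with $B\in\mathbb R^{t\times mt}$, $K_k\succeq0$ and $K'+BQB^T\preceq K$, where $K'=K_{\le m}$. Its *Gaussian model* is
$$X=BS+X_1+\dots+X_m,$$
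where the $X_k\sim\mathcal N(0,K_k)$ are independent of one another and of $S$. A subscript $G$ means that a quantity is evaluated in this single-letter model.

Define the matrices $G_k$ by $G_kS=BS+S_k$, and let
$$R_k(\theta)=\frac12\log\frac{|K_{\le k}+N_k|}{|K_{<k}+N_k|},\qquad 
E_k(\theta)=\frac12\log\frac{|K'+N_k+G_kQG_k^T|}{|K'+N_k|}.\tag{1}$$
Thus $E_k(\theta)=I_G(S;Y_k)$. For $m=2$ and $K'+BQB^T=K$, these are the expressions in [1, Theorem 1] with $\Sigma_{XS}=BQ$.

**Theorem 1.** *The region $\mathcal R_\infty$ is the closed convex hull of the pairs with $0\le R_k\le R_k(\theta)$ and $E_k\ge E_k(\theta)$, over all parameters and all orderings of the receivers.*

Call $\theta$ *optimal* for weights $0<\mu_1<\dots<\mu_m$ and $\lambda_k\ge0$ if it maximizes
$$J(\theta)=\sum_k\big(\mu_kR_k(\theta)-\lambda_kE_k(\theta)\big).$$
By Lemma 4 below, $(R(\theta),E(\theta))$ is then on the boundary of $\mathcal R_\infty$. Relabeling the receivers covers all distinct positive rate weights.

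Call receiver $k$ *active* if $K_k\ne0$. Let the rows of $\Pi_k$ be an orthonormal basis of the range of $K_k$. Costa's auxiliary is
$$U_k=\Pi_k(X_k+\alpha_kD_k),\qquad \alpha_k=K_k(K_{\le k}+N_k)^{-1},\qquad D_k=G_kS+\sum_{l>k}X_l .\tag{2}$$
It is empty if $k$ is inactive. A pair $(j,A)$ is *admissible* if $A$ is a nonempty set of active receivers, all with index greater than $j$. For such a pair put
$$f_j(A)=\sum_{k\in A}h_G(U_k|Y_k)-h_G(U_A|Y_j,S).$$

**Theorem 2.** *Let $\theta$ be optimal for weights $0<\mu_1<\dots<\mu_m$ and $\lambda_k\ge0$. Consider the inequalities*
$$\kappa(A)\ge f_j(A).\tag{3}$$

*(a) If (3) holds for all admissible pairs, then $(R(\theta),E(\theta),\kappa)$ is achievable.*

*(b) If this triple is achievable, then (3) holds for every admissible pair of the following types:*

1. *$A$ consists of all active receivers from some index on;*
2. *$A$ has one element;*
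3. *$A=\{k_1<\dots<k_r\}$ and $N_j\preceq N_{k_1}\preceq\dots\preceq N_{k_r}$.*

*(c) If $m\le3$, or if the $N_k$ are totally ordered by $\preceq$, then the condition in (a) is necessary and sufficient.*

Part (c) includes all single-antenna channels. The consequences are simplest in terms of
$$C_k=\tfrac12\log\frac{|K'+N_k|}{|N_k|}.$$

**Corollary 1.** *Let $m=2$, and let $\theta$ maximize $J$ for weights $0<\mu_1\le\mu_2$ and $\lambda_k\ge0$. Then $(R(\theta),E(\theta),\kappa)$ is achievable if and only if*
$$\kappa_2\ge C_1-R_1(\theta)-R_2(\theta).$$
*The point is achievable without keys if and only if $R_1(\theta)+R_2(\theta)\ge\max(C_1,C_2)$.*

In particular, if $t=1$ and $N_1<N_2$, every such point with $R_2>0$ needs a key.

**Corollary 2.** *In Theorem 2, if $N_1\preceq\dots\preceq N_m$, then the least total key rate is $C_1-\sum_kR_k(\theta)$.*

The next theorem bounds the extra leakage caused by a shortage of key.

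**Theorem 3.** *Let $\theta$ be as in Theorem 2, with $\lambda_1=0$ and some active receiver $k\ge2$. If $(R(\theta),E,\kappa)$ is achievable and $E_k=E_k(\theta)$ for all $k\ge2$, then*
$$E_1\ge E_1(\theta)+(1-\rho)\Big(C_1-\sum_kR_k(\theta)-\sum_{k\ge2}\kappa_k\Big).$$
*Here $\rho<1$ is the largest canonical correlation between $Y_1$ and $\mathbb E_G[U_{>1}|S,Y_1]$ in the Gaussian model.*

**Example.** Let $t=1$, $m=2$, $K=N_2=1$, $Q=I$ and $N_1=\nu<1$. For $\mu=(\nu,1)$ and $\lambda=0$, the parameter $B=0$, $K_1=0$, $K_2=1$ is optimal. The region of [1] contains the point
$$R_1=0,\quad R_2=\tfrac12\log2,\quad E_1=\tfrac12\log\tfrac{2+\nu}{1+\nu},\quad E_2=\tfrac12\log\tfrac32 ,$$
whose leakage $E_1$ is below half a bit. Here $\rho^{-2}=(2+\nu)\big(\frac1{1+\nu}+\frac14\big)\ge2$. By Theorem 3, keyless codes with the same $R_1,R_2,E_2$ have
$$E_1\ge\frac{1-2^{-1/2}}{2}\log\frac{1+\nu}{2\nu},$$
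which tends to infinity as $\nu\to0$. Hence [1, Theorem 1] and [9, Theorem 2] do not hold as stated.

## V. Proofs of Theorems 1–3

We first record some properties of the Gaussian model. The tuples $(S,U_{>k})$ and $(S,X_{>k})$ are linear functions of each other, and $(S,U_1,\dots,U_m,Y_j)$ is nonsingular. The estimation error
$$e_k=X_k-\alpha_k(Y_k-D_k)$$
is independent of $(S,X_{>k},Y_k)$, and $U_k=\Pi_k(\alpha_kY_k+e_k)$. Therefore
$$h_G(U_k|Y_k)=h_G(U_k|Y_k,S,U_{>k})=h_G(U_k|S,U_{>k})-R_k(\theta).\tag{4}$$
Write $A_{>k}=\{l\in A:l>k\}$, and define $A_{\ge k}$ likewise. By (4) and the chain rule,
$$f_j(A)=I_G(U_A;Y_j|S)-\sum_{k\in A}I_G(U_k;Y_k|S,U_{A_{>k}}).\tag{5}$$
Every term is conditioned on $S$. So $f_j(A)$ is determined by the $K_k$ and $N_k$, however weak the states are. If $A$ is the set of all active $k\ge2$, then
$$f_1(A)=C_1-\sum_kR_k(\theta).\tag{6}$$

### A. Proof of the converse parts

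Here $X,S,Y_k,Z_k$ denote the blocks of a code, and $\Omega_k=(S,W,M_{>k})$. The following lemma is proved in Appendix B.

**Lemma 4.** *Let $\theta$ be optimal for $0<\mu_1<\dots<\mu_m$ and $\lambda_k\ge0$.*

*(a) There are matrices $0\prec\tilde N_1\prec\dots\prec\tilde N_m$, with $\tilde N_k\preceq N_k$, such that $R_k(\theta)$ is unchanged when $N_k$ is replaced by $\tilde N_k$.*

*(b) The $mt$ rows of $G_1,\dots,G_m$ are linearly independent.*

*(c) Every achievable triple satisfies $\sum_k(\mu_kR_k-\lambda_kE_k)\le J(\theta)$.*

*(d) Suppose that a sequence of codes gives equality in (c). Then there is an observation $O$ of $X$ through fresh Gaussian noise, with $I(X;O)=o(n)$, and there are blocks $X_1,\dots,X_m$, functions of $(X,S,M,W,O)$, such that:*

- *$X\approx BS+\sum_kX_k$;*
- *the second moment of $(S,X_1,\dots,X_m)$ tends to $\operatorname{diag}(Q,K_1,\dots,K_m)$;*
- *$X_k$ is a function of $(\Omega_{k-1},O)$ for $k\ge2$;*
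- *for $1\le k\le l\le m$,*
$$\tfrac1nh(Y_l|\Omega_k,O)\to g(K_{\le k}+N_l).\tag{7}$$

Part (c) gives the converse of Theorem 1. A point outside the stated hull is strictly separated from it by nonnegative weights. By compactness of the parameter set, the rate weights can be perturbed to be positive and distinct. After relabeling, (c) shows that the point is not achievable.

Now fix a sequence of codes as in Theorem 2(b) or Theorem 3. Part (d) applies in both cases. Define blocks $D_k,U_k,e_k$ from the blocks $X_k$ by the formulas above.

**1) Entropy defects.** We will use noisy versions $V_k=U_k+\varepsilon_{k,n}\xi$, with $\varepsilon_{k,n}\to0$. A *linear block* is a fixed linear combination of $S,X,X_k,Z_k,V_k$ and fresh Gaussian noises. Each has a counterpart in the Gaussian model, that of $V_k$ being $U_k$. Joint second moments of linear blocks converge to those of their counterparts.

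Let $T$ be a linear block, and let $\Upsilon$ be a list of linear blocks, messages and keys. Define
$$\Delta(T|\Upsilon)=h_G(T|\Upsilon)-\tfrac1nh(T|\Upsilon,O),$$
where messages and keys are omitted in $h_G$. We use this only when $h_G(T|\Upsilon)$ is finite.

The logarithm of a Gaussian density is quadratic. Hence $n\Delta(T|\Upsilon)$ equals, up to $o(n)$, the conditional divergence of the law of $T$ given $(\Upsilon,O)$ from the memoryless Gaussian kernel of the model. We need four properties.

**(D1)** We have $\Delta\ge-o(1)$. The defect obeys the chain rule and is invariant under invertible linear changes of $T$. Appending fresh Gaussian noise to $T$ does not change it. So a vanishing defect passes to linear marginals and conditionals, and survives the addition of Gaussian noise.

**(D2)** If $h_G(T|\Upsilon,\Upsilon')=h_G(T|\Upsilon)$, then
$$\Delta(T|\Upsilon,\Upsilon')=\Delta(T|\Upsilon)+\tfrac1nI(T;\Upsilon'|\Upsilon,O).$$
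In particular, deleting messages or keys does not increase a defect.

**(D3)** If $\Delta(T|\Upsilon)\to0$, then $\mathbb E[T|\Upsilon,O]$ is $\approx$ the model's linear estimate of $T$ from $\Upsilon$.

To see this, note that the error matrix of the conditional mean is dominated by that of the linear estimate. By the maximum entropy bound, their determinants have the same positive limit. So the two matrices have the same limit, and orthogonality gives the claim.

**(D4)** Let $\rho<1$ be the largest canonical correlation of $T$ and $T'$ given $\Upsilon$ in the model. Lemma 2, applied conditionally, gives
$$\Delta(T|T',\Upsilon)+\Delta(T'|T,\Upsilon)\ge(1-\rho)\Delta(T,T'|\Upsilon)-o(1).$$

Since $I(X;O)=o(n)$, the excess leakage is itself a defect:
$$\Delta(S|Y_k,W_k)=\tfrac1nI(S;Y_k,W_k)-E_k(\theta)+o(1).\tag{8}$$
It tends to zero for $k\ge2$. Under the hypothesis of Theorem 2(b), it does so for $k=1$ too.

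**2) A rank property.** Write
$$\Theta_k=\mathbb E_G[U_{>k}|S,Y_k]=H_kS+H_k'Y_k .$$
We claim that *$H_k$ has full row rank*. For $l>k$, the variable $U_l-\Pi_l\alpha_lG_lS$ is independent of $S$ in the model. Its regression on $(S,Y_k)$ is therefore a linear function of $Y_k-G_kS$. So block row $l$ of $H_k$ is $\Pi_l\alpha_lG_l$ minus a left multiple of $G_k$. Each $\Pi_l\alpha_l$ has full row rank, and the claim follows from Lemma 4(b).

Section VI uses this property to prove the next lemma.

**Lemma 5.** *The noise levels $\varepsilon_{k,n}>0$ can be chosen so that, for every active $k\ge2$,*
$$I(V_k;U_k|Y_k,W_k,O)=o(n),\tag{9}$$
*and so that*
$$\Delta(S,Y_k|W,V_{>k})\to0\quad(k\ge1),\qquad \Delta(S,Y_k|W,V_{\ge k})\to0\quad(k\ge2).\tag{10}$$

The noise in $V_k$ is fresh. So (9) implies that, given $(Y_k,W_k,O)$, the block $V_k$ has $o(n)$ mutual information with the code variables and the other $V_l$ jointly.

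**3) Optimal masking forces Gaussian outputs.** Let $\Upsilon=W_k$, or let $\Upsilon=(W_k,V_k)$ with $k\ge2$. We claim that
$$\Delta(S|Y_k,\Upsilon)\ge(1-\rho)\Delta(S,Y_k|\Upsilon)-o(1),\tag{11}$$
where $\rho$ is the largest canonical correlation of $\Theta_k$ and $Y_k$ given $\Upsilon$ in the model. The rank property gives $\rho<1$. If $U_{>k}$ is empty, (11) holds with $\rho=0$ by (10).

Otherwise, note that $U_{>k}-\Theta_k$ is independent of $(S,Y_k,U_k)$ in the model. By (D2), (D1) and (10),
$$\Delta(Y_k|\Theta_k,\Upsilon)\le\Delta(Y_k|\Theta_k,\Upsilon,W,V_{>k})\to0 .$$
Then (D4) gives
$$\Delta(\Theta_k|Y_k,\Upsilon)\ge(1-\rho)\Delta(\Theta_k,Y_k|\Upsilon)-o(1).$$
Choose $S'$, linear in $S$, so that $(S',\Theta_k,Y_k)$ is an invertible function of $(S,Y_k)$. Adding $\Delta(S'|\Theta_k,Y_k,\Upsilon)\ge-o(1)$ to both sides proves (11).

By (8) and (11), optimal leakage at receiver $j$ implies
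$$\Delta(Y_j|S,W_j)\to0.\tag{12}$$
For active $k\ge2$, equations (4), (8), (9) and (D2) give $\Delta(S|Y_k,W_k,V_k)\to0$. Hence (11) also yields
$$\Delta(Y_k|S,W_k,V_k)\to0.\tag{13}$$

**4) Counting the key.** Fix an admissible pair $(j,A)$ and put $\Xi=(S,W_A,O)$. Then
$$\begin{aligned}
h(Y_j|S,W_j,O)&\le H(W_A)+h(Y_j|\Xi)\\
&=H(W_A)+h(Y_j|\Xi,V_A)+\sum_{k\in A}I(V_k;Y_j|\Xi,V_{A_{>k}})\\
&\le n\kappa(A)+h(Y_j|\Xi,V_A)+\sum_{k\in A}I(V_k;Y_k|\Xi,V_{A_{>k}})+o(n).
\end{aligned}$$
The last step adjoins $Y_k$ to $Y_j$ and uses (9). Write $\Delta_k(A')=\Delta(Y_k|S,W_A,V_{A'})$. By (5), the display becomes
$$\kappa(A)+\Delta(Y_j|S,W_j)\ge f_j(A)+\Delta_j(A)+\sum_{k\in A}\big[\Delta_k(A_{>k})-\Delta_k(A_{\ge k})\big]-o(1).\tag{14}$$

For each of the three types, the defects on the right sum to at least $-o(1)$.

- For type 1, every $\Delta_k(A_{\ge k})$ vanishes by (10).
- For type 2, the only subtracted defect vanishes by (13).
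- For type 3, put $k_0=j$. Given $S$, the output $Y_{k_i}$ is distributed as a shift of $Y_{k_{i-1}}$ plus independent Gaussian noise. Data processing for divergence gives $\Delta_{k_i}(A_{\ge k_i})\le\Delta_{k_{i-1}}(A_{>k_{i-1}})+o(1)$, so each subtracted defect is covered by a distinct added one.

With (12), this proves Theorem 2(b).

For Theorem 3, take $j=1$ and let $A$ contain all active $k\ge2$. Then (14) gives $\Delta(Y_1|S,W_1)\ge f_1(A)-\kappa(A)-o(1)$. The theorem follows from (6), (8) and (11).

**5) Necessity in Theorem 2(c).** If $m\le3$, every admissible pair has type 1 or 2.

Suppose that the $N_k$ are totally ordered. If $k<l$ and $k$ is active, then $N_k\preceq N_l$. Otherwise $\tilde N_k\prec\tilde N_l\preceq N_l\preceq N_k$, and replacing $N_k$ by $\tilde N_k$ would strictly increase $R_k(\theta)$, contrary to Lemma 4(a).

So an admissible pair with $k_1=\min A$ has type 3 if $N_j\preceq N_{k_1}$. If instead $N_{k_1}\preceq N_j$, data processing and (4) give
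$$f_j(A)\le f_{k_1}(A\setminus\{k_1\})\le\kappa(A\setminus\{k_1\})\le\kappa(A),$$
where $f_{k_1}(\emptyset)=0$. The middle inequality is of type 3. ∎

### B. Proof of the direct parts

The following inner bound is proved in Appendix A.

**Lemma 6.** *For any parameter $\theta$, the triple $(R(\theta),E(\theta),\kappa)$ is achievable if*
$$\kappa(A)\ge\sum_{k\in A}h_G(U_k|Y_k)-h_G(U_A|Y_j,S,U_j)\tag{15}$$
*for every $j$ and every nonempty set $A$ of active receivers with $j\notin A$.*

Large keys and time sharing give the direct part of Theorem 1. Lower rates are obtained by padding the messages with random bits.

For Theorem 2(a), let $k<j$ be active. Since $N_j\succeq\tilde N_j\succeq\tilde N_k$,
$$I_G(U_k;Y_j|S,U_{>k})=\frac12\log\frac{|K_{\le k}+N_j|}{|K_{<k}+N_j|}\le R_k(\theta).$$
By (4), this means $h_G(U_k|Y_j,S,U_{>k})\ge h_G(U_k|Y_k)$. Expand the last entropy in (15) in decreasing order of the indices and use (4) again:
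$$h_G(U_A|Y_j,S,U_j)\ge h_G(U_{A_{>j}}|Y_j,S)+\sum_{k\in A,\ k<j}h_G(U_k|Y_k).$$
The right side of (15) is thus at most $f_j(A_{>j})$, so (3) implies (15). ∎

*Proof of Corollary 1.* Assigning all of $K'$ to one receiver leaves $E(\theta)$ unchanged. Optimality therefore gives $\mu_kC_k\le\mu_1R_1+\mu_2R_2$ for both $k$, and in particular $C_2\le R_1+R_2$. If $\mu_1<\mu_2$, apply Theorem 2 and (6). If $\mu_1=\mu_2$, then also $C_1\le R_1+R_2$. The conditions (15) are then among $\kappa_2\ge C_1-R_1-R_2$ and $\kappa_1\ge C_2-R_1-R_2$, and both hold with $\kappa=0$. ∎

*Proof of Corollary 2.* The lower bound follows from Theorem 2(b) and (6). For achievability take
$$\kappa_k=h_G(U_k|Y_k)-h_G(U_k|Y_1,S,U_{>k})=\frac12\log\frac{|K_{\le k}+N_1|}{|K_{<k}+N_1|}-R_k(\theta)\ge0 .$$
These rates have the stated sum. They satisfy (3) because
$$h_G(U_A|Y_j,S)\ge h_G(U_A|Y_1,S)\ge\sum_{k\in A}h_G(U_k|Y_1,S,U_{>k}).\qquad∎$$

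## VI. Recovery of the Dirty Paper Auxiliaries

We prove Lemma 5 by downward induction on $k$. The hypothesis at stage $k$ is that $V_{>k}$ has been chosen and
$$\Delta(S|W,V_{>k})\to0.\tag{16}$$
It holds for $k=m$ because $I(X;O)=o(n)$.

The block $V_{>k}$ is a function of $(\Omega_k,O)$ and fresh noise. So (7) gives $\Delta(Y_k|S,W,V_{>k})\to0$, and the chain rule gives the first limit in (10). If $k=1$ or $k$ is inactive, the stage is complete. Otherwise write $Y=Y_k$ and $\mathcal F=(Y,W_k,M_k,O)$, and proceed in three steps.

**Step I: the best estimate of $D_k$ is linear.** By (8), the limit just proved, Fano's inequality and (D2),
$$\Delta(S|Y,W_k,M_k)\to0,\qquad\Delta(S|Y,W_k,M_k,V_{>k})\to0 .$$
By (D3), there are fixed matrices with
$$\mathbb E[S|\mathcal F]\approx L_0Y,\qquad\mathbb E[S|\mathcal F,V_{>k}]\approx L_1Y+L_2V_{>k}.$$
Here $L_2=\operatorname{Cov}_G(S|Y)\,H_k^T\operatorname{Cov}_G(U_{>k}|Y)^{-1}$, which is injective by the rank property. The tower property gives
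$$L_2\,\mathbb E[V_{>k}|\mathcal F]\approx(L_0-L_1)Y.$$
Since $D_k$ is $\approx$ a linear function of $(S,V_{>k})$, there is a fixed matrix $L$ such that
$$\mathbb E[D_k|\mathcal F]\approx LY.\tag{17}$$

**Step II: receiver $k$ recovers $U_k$.** Put $N=K_{<k}+N_k$, $Y_\tau=Y+\sqrt\tau\,\xi$ and
$$\psi(\tau)=\frac12\log\frac{|K_k+N+\tau I|}{|N+\tau I|}.$$
Fano's inequality gives $I(M_k;Y|W_k,O)\ge n\psi(0)-o(n)$. Since $M_k$ is independent of $\Omega_k$, (7) and (D1) give, for fixed $\delta>0$,
$$I(M_k;Y_\delta|W_k,O)\le I(M_k;Y_\delta|\Omega_k,O)+o(n)=n\psi(\delta)+o(n).$$

Consider the orthogonal projection
$$\mathsf P_\tau=\mathbb E[\,\cdot\,|Y_\tau,W_k,M_k,O]-\mathbb E[\,\cdot\,|Y_\tau,W_k,O],$$
and let $\sigma_\tau=(\mathbb E[Y|Y_\tau,\Omega_{k-1},O]-Y_\tau)/\tau$. By Lemma 1, the tower property and orthogonality,
$$\frac d{d\tau}I(M_k;Y_\tau|W_k,O)=-\frac n2\|\mathsf P_\tau\sigma_\tau\|^2 .$$
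Consequently
$$\psi(0)-\psi(\delta)\le\frac12\int_0^\delta\|\mathsf P_\tau\sigma_\tau\|^2\,d\tau+o(1).\tag{18}$$
The integrand is at most $\operatorname{tr}N_k^{-1}$, because $Y_\tau$ contains the independent noise $Z_k$.

For fixed $\tau>0$, equation (7), (D1) and (D3) show that
$$\sigma_\tau\approx-(N+\tau I)^{-1}(Y_\tau-D_k-X_k).$$
In norm, and uniformly in $n$, the right side is within $O(\sqrt\tau)$ of
$$-N^{-1}(Y-D_k-X_k)=N^{-1}e_k-(K_k+N)^{-1}(Y-D_k).$$

We bound the projection of each of these two terms. The range of $\mathsf P_\tau$ consists of functions of $(\mathcal F,\xi)$, and $\mathsf P_\tau Y_\tau=0$. So (17) gives
$$\mathsf P_\tau(Y-D_k)\approx\mathsf P_\tau(I-L)Y=-\sqrt\tau\,\mathsf P_\tau(I-L)\xi ,$$
which has norm $O(\sqrt\tau)$. Also
$$\|\mathsf P_\tau N^{-1}e_k\|\le\eta_n:=\|\mathbb E[N^{-1}e_k|\mathcal F]\|.$$

Let $\eta$ be any subsequential limit of $\eta_n$. The reverse Fatou lemma in (18) gives
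$$\psi(0)-\psi(\delta)\le\tfrac\delta2\big(\eta+O(\sqrt\delta)\big)^2.$$
Dividing by $\delta/2$ and letting $\delta\to0$, we obtain
$$\eta^2\ge\operatorname{tr}\big(N^{-1}-(K_k+N)^{-1}\big)=\lim_n\|N^{-1}e_k\|^2 .$$
The equality holds because $\operatorname{Cov}_G(e_k)=N-N(K_k+N)^{-1}N$.

Thus the conditional mean captures the whole norm, and $e_k\approx\mathbb E[e_k|\mathcal F]$. Since $U_k=\Pi_k(\alpha_kY+e_k)$, the error $\beta_n=\|U_k-\mathbb E[U_k|\mathcal F]\|$ tends to zero. Choose $\varepsilon_{k,n}^2=\beta_n+1/n$. The maximum entropy bound gives
$$I(V_k;U_k|Y,W_k,O)\le H(M_k|Y,W_k)+\frac{nt}2\log\Big(1+\frac{\beta_n^2}{\varepsilon_{k,n}^2}\Big)=o(n),$$
which is (9).

**Step III: closing the induction.** The first limit in (10), together with (4), (9) and (D2), gives $\Delta(S|Y,W,V_{\ge k})\to0$. Equation (7) for $\Omega_{k-1}$ gives $\Delta(Y|S,W,V_{\ge k})\to0$. By (D4), these imply the second limit in (10). Its marginal is (16) for $k-1$. ∎

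## VII. Conclusions

The formulas of [1], convexified over encoding orders, describe state masking with private keys. Without keys they can understate the leakage by an unbounded amount. For nonsingular covariances and distinct positive rate weights, we found the exact key requirement at the boundary for up to three receivers, and for any number of receivers with totally ordered noise covariances.

For four or more receivers with unordered noises, we do not know whether the remaining inequalities in (3) are necessary. We have also not determined the full region without keys.

## Appendix A: Proof of Lemma 6

Scale the model's input down slightly and raise $\kappa$ slightly. By continuity and closedness, we may assume that $\operatorname{Cov}_G(X)\prec K$ and that (15) is strict. We may also aim at rates $R_k<R_k(\theta)$ for the active receivers. Inactive receivers get no message, key or bin index.

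Let $\bar U_k$ be a finite quantization of $U_k$. The expression $\sum_{k\in A}H(\bar U_k|Y_k)-H(\bar U_A|\Upsilon)$ is a signed sum of mutual informations. For $\Upsilon=S$ and $\Upsilon=(Y_j,S,U_j)$ with $j\notin A$, it converges to its differential counterpart as the quantizers are refined. By (4),
$$h_G(U_A|S)\ge\sum_{k\in A}\big(R_k(\theta)+h_G(U_k|Y_k)\big).$$
So for fine quantizers and all small $\epsilon>0$, the numbers $r_k=H(\bar U_k|Y_k)-\kappa_k+\epsilon$ are positive and satisfy
$$\sum_{k\in A}(R_k+\kappa_k+r_k)<H(\bar U_A|S),\qquad r(A)<H(\bar U_A|Y_j,S,U_j)\quad(j\notin A).$$

**Binning.** Let $P$ be the law of $n$ i.i.d. copies of the model. Bin $\bar U_k^n$ at random into indices $(M_k,W_k,F_k)$ of rates $(R_k,\kappa_k,r_k)$. By Lemma 3 and the Slepian–Wolf theorem, there are binnings for which, under $P$:

- the law of $(M,W,F,S^n)$ is within $o(1)$ in total variation of uniform indices independent of $S^n$;
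- $I\big((F_k)_{k\ne j};Y_j^n,S^n,U_j^n\big)\to0$ for every $j$;
- $\bar U_k^n$, and hence $M_k$, is decodable from $(Y_k^n,W_k,F_k)$ with vanishing error.

By Fano's inequality and (4),
$$H(W_j,F_j|Y_j^n,S^n)\ge nH(\bar U_j|Y_j,S)-o(n)=n(\kappa_j+r_j-\epsilon)-o(n).$$
With the second property, this gives $I(W_j,F;Y_j^n,S^n)\le n\epsilon+o(n)$. Therefore
$$h_P(Y_j^n|S^n,W_j,F)\ge nh_G(Y_j|S)-n\epsilon-o(n).\tag{19}$$

**The code.** Draw $(M,W,F)$ uniformly and independently of $S^n$, and let $F$ be public for now. The encoder draws $X^n$ from $P_{X^n|S^n,M,W,F}$. It sends zero if this law is undefined or if the result violates the input constraint. Call the resulting law $\tilde P$. The first property and the law of large numbers show that its total variation distance $\delta$ from $P$ vanishes. So the error probability vanishes.

To transfer (19), write the laws of $(S^n,W_j,F,X^n)$ as
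$$\tilde P=(1-\delta)P_0+\delta P_1,\qquad P=(1-\delta)P_0+\delta P_2 .$$
Let $\iota(\cdot)=h(Y_j^n|S^n,W_j,F)-h(Z_j^n)\ge0$ under a given law. Conditioning on the mixture component gives
$$\iota(\tilde P)\ge(1-\delta)\iota(P_0),\qquad\iota(P)\le(1-\delta)\iota(P_0)+\delta\,\iota(P_2)+\log2 .$$
The input power under $P_2$ is at most $\operatorname{tr}K/\delta$, so $\delta\,\iota(P_2)=o(n)$. Thus (19) also holds under $\tilde P$.

**Leakage.** Let $\gamma$ denote the product densities of the model, and define
$$q_j=\tfrac1n\log\frac{\gamma(Y_j^n|S^n)}{\gamma(Y_j^n)},\qquad 
d_j(f)=\tfrac1n\,\mathbb E\,D\big(\tilde P_{Y_j^n|S^n,W_j,F=f}\,\|\,\gamma(\cdot|S^n)\big).$$
If $F$ is fixed to $f$, the leakage rate at receiver $j$ is at most $d_j(f)+\mathbb E[q_j|F=f]$.

The normalized logarithms of these densities converge in probability under $P$, and hence under $\tilde P$. The input constraint makes them uniformly integrable under $\tilde P$. So $\mathbb E|q_j-E_j(\theta)|\to0$, and (19) gives $\mathbb E\,d_j(F)\le\epsilon+o(1)$.

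Apply Markov's inequality to the error probability and to $\sum_j\big(d_j(F)+\mathbb E[\,|q_j-E_j(\theta)|\mid F]\big)$. Some value $f$ has vanishing error probability and leakage rates at most $E_j(\theta)+3m\epsilon+o(1)$. Fix it and let $\epsilon\to0$. ∎

## Appendix B: Proof of Lemma 4

Steps I and II adapt the enhancement argument of [4], [5]. Step III analyzes the case of equality.

### A. Step I: optimality conditions

The parameter set is convex and strictly feasible, and $J$ is smooth. Hence there are multipliers $\Psi_k,\Lambda\succeq0$ satisfying the Karush–Kuhn–Tucker conditions, including $\Psi_kK_k=0$ and $\Lambda(K-K'-BQB^T)=0$. Put
$$\Sigma_k=\operatorname{Cov}_G(Y_k),\qquad\Lambda_0=\sum_k\lambda_k\big[(K'+N_k)^{-1}-\Sigma_k^{-1}\big]\succeq0 .$$
The stationarity conditions, with those for consecutive $K_k$ subtracted, are
$$\mu_k(K_{\le k}+N_k)^{-1}+\Psi_k=\mu_{k+1}(K_{\le k}+N_{k+1})^{-1}+\Psi_{k+1}\quad(k<m),\tag{20}$$
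$$\mu_m(K'+N_m)^{-1}+\Psi_m+\Lambda_0=\Lambda,\tag{21}$$
$$\sum_k\lambda_k\Sigma_k^{-1}G_k+\Lambda B=0.\tag{22}$$

By (21), $\Lambda\succ0$, so $K'+BQB^T=K$. Suppose that $G_ks=0$ for all $k$. Then (22) gives $Bs=0$, and so $s_k=G_ks-Bs=0$ for all $k$. This proves (b).

Define $\tilde N_k$ by
$$\mu_k(K_{<k}+\tilde N_k)^{-1}=\mu_k(K_{<k}+N_k)^{-1}+\Psi_k,$$
and put $\Gamma_k=K_{\le k}+\tilde N_k$. Then $\tilde N_k\preceq N_k$ and $\tilde N_1\succ0$. Since $\Psi_kK_k=0$,
$$(K_{<k}+\tilde N_k)^{-1}\Gamma_k=I+(K_{<k}+N_k)^{-1}K_k .$$
Taking determinants shows that $R_k(\theta)$ is unchanged. Left multiplication by this matrix fixes $\Psi_k$, so multiplying the definition of $\tilde N_k$ by its inverse gives
$$\mu_k\Gamma_k^{-1}=\mu_k(K_{\le k}+N_k)^{-1}+\Psi_k.\tag{23}$$
By (20) and (23),
$$\tilde N_{k+1}=\tilde N_k+\tau_k\Gamma_k,\qquad\tau_k=\mu_{k+1}/\mu_k-1>0 .$$
This proves (a).

### B. Step II: the weighted bound

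For a given code, let $\hat BS$ be the best letterwise linear approximation of $X$, with one matrix for all letters. Let $\hat K$ be the second moment of $X-\hat BS$. Then $\hat K+\hat BQ\hat B^T\preceq K$.

Write $E_k(\hat K,\hat B)$ for the expression in (1) with $(\hat K,\hat B)$ in place of $(K',B)$. The maximum entropy bound on $h(S|Y_k)$ gives $\frac1nI(S;Y_k)\ge E_k(\hat K,\hat B)$. Define
$$\Phi(\hat K,\hat B)=\mu_m\,g(\hat K+\tilde N_m)-\sum_k\lambda_kE_k(\hat K,\hat B).$$

We claim that $(K',B)$ is the unique maximizer of $\Phi$. The function is strictly increasing in $\hat K$, so take $\hat K=K-\hat BQ\hat B^T$. The first term is then strictly concave in $\hat B$. The covariance of $(S,Y_k)$ is affine in $\hat B$, and the log-determinant of a Schur complement is concave, so each $E_k$ is convex. By (21)–(23), the partial gradients of $\Phi$ at $(K',B)$ are $\Lambda/2$ and $\Lambda BQ$. The total gradient in $\hat B$ is therefore zero at $B$, which proves the claim.

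Let $\tilde Z_k$ be fresh i.i.d. Gaussian noise of covariance $\tilde N_k$, and put
$$a_k=\tfrac1nh(X+\tilde Z_k|\Omega_k),\qquad b_k=\tfrac1nh(X+\tilde Z_k|\Omega_{k-1}).$$
Fano's inequality and data processing give $R_k\le a_k-b_k+o(1)$. Also $b_1\ge g(\tilde N_1)$.

For $k<m$, let $p_k$ be the function of Lemma 1 for $T=\Gamma_k^{-1/2}(X+\tilde Z_k)$ and $\Upsilon=\Omega_k$. Its values at $0$ and $\tau_k$ determine $a_k$ and $b_{k+1}$. Summing the rate and leakage bounds gives
$$\begin{aligned}
\sum_k(\mu_kR_k-\lambda_kE_k)-J(\theta)\le{}&\big[\Phi(\hat K,\hat B)-\Phi(K',B)\big]+\mu_m\big[a_m-g(\hat K+\tilde N_m)\big]\\
&+\sum_{k<m}\frac{t\mu_k}2\Big[\log p_k(0)-(1+\tau_k)\log\frac{p_k(\tau_k)}{1+\tau_k}\Big]+o(1).
\end{aligned}\tag{24}$$

The first two brackets are nonpositive. For the others, use $p_k(\tau_k)\ge p_k(0)+\tau_k$. The function
$$x\mapsto\log x-(1+\tau_k)\log\frac{x+\tau_k}{1+\tau_k}$$
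increases strictly to zero at $x=1$ and then decreases strictly. So every bracket is nonpositive, which proves (c).

### C. Step III: the case of equality

If equality holds in (c), every bracket in (24) tends to zero. Hence $(\hat K,\hat B)\to(K',B)$ and $a_k\to g(\Gamma_k)$ for all $k$. For $k<m$ we also have $p_k(0)\to1$ and $p_k(\tau_k)\to1+\tau_k$.

For fixed $\tau>\tau_k$, Lemma 1 gives
$$p_k(0)+\tau\le p_k(\tau)\le p_k(0)+\frac{\tau}{\tau_k}\big(p_k(\tau_k)-p_k(0)\big).$$
Thus $p_k(\tau)\to1+\tau$, and concavity gives $p_k'(\tau)\to1$. With $\hat T=\mathbb E[T|T_\tau,\Omega_k]$, de Bruijn's identity yields
$$\|T-\hat T\|^2=t\Big(\tau-\tau^2\frac{p_k'(\tau)}{p_k(\tau)}\Big)\to\frac{t\tau}{1+\tau}<t .$$

Let $\bar Z=\Gamma_k^{-1/2}\tilde Z_k$ and $\bar Z'=\mathbb E[\bar Z\,|\,\bar Z+\sqrt\tau\,\xi]$. Then $\|\bar Z'\|^2\le t/\tau$, and $\bar Z-\bar Z'$ is independent of $(X,\Omega_k,T_\tau)$. Removing this orthogonal component from $T-\hat T$ gives
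$$\limsup_n\|\Gamma_k^{-1/2}X-\hat T\|^2\le t-\operatorname{tr}(\Gamma_k^{-1}\tilde N_k)+O(\tau^{-1/2}).\tag{25}$$

Now let $\tau=\tau(n)\to\infty$ slowly enough that (25) holds with remainder $o(1)$ for every $k<m$. Let $O$ consist of these $m-1$ observations $T_\tau$, each generated with its own fresh noises. Then $I(X;O)$ is at most a constant times $n/\tau(n)$, which is $o(n)$.

For $1\le k\le m$, put $\hat X_k=\mathbb E[X|\Omega_k,O]$, and let $\hat K_k$ be the second moment of $X-\hat X_k$. We have
$$\operatorname{tr}\,\Gamma_k^{-1}(\hat K_k+\tilde N_k)\le t+o(1).$$
For $k<m$ this follows from (25), and for $k=m$ from $\hat K_m\preceq\hat K$. On the other hand,
$$g(\hat K_k+\tilde N_k)\ge\tfrac1nh(X+\tilde Z_k|\Omega_k,O)=a_k-o(1)\to g(\Gamma_k).\tag{26}$$
So the eigenvalues of $\Gamma_k^{-1/2}(\hat K_k+\tilde N_k)\Gamma_k^{-1/2}$ have arithmetic mean at most $1+o(1)$ and geometric mean at least $1-o(1)$. They all tend to one, and $\hat K_k\to K_{\le k}$. For $k=m$, orthogonality then gives $\hat X_m\approx BS$.

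Set $\hat X_0=X$ and $X_k=\hat X_{k-1}-\hat X_k$. These blocks are martingale differences. They are uncorrelated with one another and with $S$, and their second moments tend to $K_k$. This gives the first three assertions of (d).

Finally, by (26), the conditional law of $X-\hat X_k+\tilde Z_k$ given $(\Omega_k,O)$ has divergence $o(n)$ from the i.i.d. law $\mathcal N(0,\Gamma_k)$. For $l\ge k$, add independent Gaussian noise of covariance $N_l-\tilde N_k\succeq0$. The divergence does not increase, and (7) follows. ∎
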